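\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\dd}{{\rm d}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{First-Order Proofs for the Inference of Utilities and Time Preference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Wu and Xu prove two theorems on learning an investor's preferences from her decisions. The first says that an optimal consumption-allocation policy identifies her utility functions and her discounting scheme. The second computes the Hessian of the log-likelihood of an entropy-regularized Markov decision process at the true parameter. This paper gives a simpler, self-contained proof of each. Identifiability follows from an Euler equation and a comparison of two budgets, with no value function or dynamic programming, and under fewer assumptions. The Hessian follows in a few lines from a formula for the gradient, with no second derivative of the utility, the value function or the policy.
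\end{abstract}

\section{Introduction}

A robo-advisor sees what a client consumes and how she invests, but it does not see her attitude to risk or her patience. Two questions arise. Does her behavior determine these preferences? If they are fitted by maximum likelihood, what does the objective look like at the true value? Cao, Wu and Xu \cite{cwx} answer the first question with an identifiability theorem (their Theorem~1) and the second with a landscape theorem (their Theorem~3).

\paragraph{Results and contributions.}
We reprove both theorems, using no lemma of \cite{cwx}. The two proofs can be read independently. We do not treat the infinite-horizon variant of the identifiability theorem, which \cite{cwx} states without proof.

The original proof of identifiability rests on a dynamic programming principle and a Hamilton--Jacobi--Bellman (HJB) equation in an augmented state. It takes the value function $V$ to be smooth, differentiates the equation, and solves for the derivative of the discount by dividing by $\partial_z\partial_xV$, which is not shown to be nonzero. We replace all of this by one first-order condition (Lemma~\ref{lem:euler}) and a comparison (Theorem~\ref{thm:id}). If two clients discount differently, there is a date from which one of them is the more patient at \emph{every} later date. If they consume equally on that date, the more patient one has the more expensive plan, so they cannot have the same wealth. This argument dispenses with the differentiability, terminal and consistency conditions imposed on the policy in \cite{cwx}.

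The original proof of the landscape theorem unrolls the Bellman equation for each second derivative of the value function. It then cancels double series in two discount factors, separately for three blocks of the Hessian. We instead write the gradient as the integral of a product in which one factor vanishes at the true parameter. Only that factor needs to be differentiated, and the whole Hessian appears at once (Theorem~\ref{thm:landscape}).

\paragraph{Related literature and comparisons.}
The closest earlier work falls into two groups.

\medskip
\noindent\underline{Inverse investment problems.}
Recovering utility from a consumption-portfolio policy goes back to Black \cite{black}. Integral formulas of the type \eqref{eq:utilities} appear in He and Huang \cite{he}, Cox, Hobson and Ob{\l}\'oj \cite{cho}, and \cite{cwx}; see also Dybvig and Rogers \cite{dybvig}. The proportionality of marginal utility and state prices is the basis of the martingale method of Karatzas, Lehoczky and Shreve \cite{kls} and Cox and Huang \cite{coxhuang}, and of the utility gradient approach of Duffie and Skiadas \cite{duffie}. Lemma~\ref{lem:euler} is a version of this classical fact. We prove it because the controls here are capped and no Inada condition is assumed. We know of no earlier use of the comparison above to identify the discounting scheme.

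\medskip
\noindent\underline{Likelihood landscapes.}
The landscape theorem is an instance of the classical equality between the expected Hessian and minus the Fisher information. The textbook proof differentiates the normalization of a density twice. Another standard route splits the Hessian into a Gauss--Newton term and a residual times second derivatives \cite{schraudolph,martens}. In inverse reinforcement learning, Schlaginhaufen and Kamgarpour \cite{sk} and Kusaka et al.\ \cite{kusaka} obtain covariance formulas for the Hessian when rewards are linear and the discounting is known. We borrow the vanishing residual from the Gauss--Newton argument, but use it before any second derivative is formed, so none has to exist. The use of the implicit function theorem in Lemma~\ref{lem:smooth} follows Rust \cite{rust}; see also Norets \cite{norets}.

\section{Continuous-time Framework}

\paragraph{Market and wealth.}
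Fix a horizon $T$, an interest rate $r$, and a stock with drift $\mu$ and volatility $\sigma>0$ driven by a Brownian motion $W$. As is implicit in \cite{cwx}, let $\lambda:=(\mu-r)/\sigma>0$. For a starting time $t<T$, let $(\calF_s)_{s\in[t,T]}$ be the augmented filtration of $W_s-W_t$. A \emph{plan} is a progressive pair $(\alpha,c)$, consisting of the fraction of wealth held in the stock and the consumption rate. Its wealth satisfies
\begin{equation}\label{eq:wealth}
\dd X_s=(rX_s-c_s)\,\dd s+\sigma\alpha_sX_s\,(\lambda\,\dd s+\dd W_s),\qquad X_t=x>0 .
\end{equation}
A plan is \emph{admissible} if $|\alpha|\le M$, $0\le c\le M'$ and $X>0$, where $M<\infty$ and $M'\le\infty$. In \cite{cwx} one has $M'=M$, and positivity is enforced by giving ruin the utility $-\infty$.

\paragraph{Preferences and discounting.}
Fix an open interval $I\subset(0,\infty)$ of discount levels. A \emph{client} is a triple $(\beta,U_1,U_2)$. Here $\beta:[0,T]\to I$ is continuous, each $U_i:(0,\infty)\to[0,\infty)$ is $\mathcal C^2$, concave, nondecreasing and nonconstant, and $U_1(0)=0$. Starting from level $z$ at time $t$, she maximizes
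\begin{equation}\label{eq:J}
J=\E\Big[\int_t^T b_sU_1(c_s)\,\dd s+b_TU_2(X_T)\Big],\qquad b_s:=z+\beta_s-\beta_t .
\end{equation}
Only the increments of $\beta$ matter. We call $(t,z)$ \emph{feasible} for her if $t<T$ and $b$ stays in $I$.

\paragraph{Observed policy.}
A \emph{policy} is a continuous pair $(\bar\alpha,\bar c)$ on $[0,T]\times(0,\infty)\times I$ such that
\begin{equation}\label{eq:interior}
0<\bar\alpha(t,x,z)<M,\qquad 0<\bar c(t,x,z)<\min\{x,M'\}.
\end{equation}
It is \emph{optimal} for a client if, for every feasible $(t,z)$ and every $x>0$, the feedback rule $(\alpha_s,c_s)=(\bar\alpha,\bar c)(s,X_s,b_s)$ defines an admissible plan that maximizes $J$. By \eqref{eq:interior}, $\log X$ then has bounded drift and volatility. Since the $U_i$ grow at most linearly, $J$ is finite.

\subsection{Preliminary Analysis}

Write $\calE_s(h)=\exp\big(\int_t^sh\,\dd W-\frac12\int_t^sh^2\,\dd u\big)$, and let $H_s=e^{-r(s-t)}\calE_s(-\lambda)$ be the state price density. We use the martingale representation theorem \cite[Chapter V, \S3]{ry} in the following form: every $\calF_s$-measurable $\xi>0$ with $\E\xi=1$ equals $\calE_s(h)$ for some progressive $h$ with $\int_t^T h^2\,\dd u<\infty$ a.s.

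\begin{lemma}[Euler equation]\label{lem:euler}
Run an optimal policy from a feasible $(t,z)$ and wealth $x$. There is a constant $y\ge0$ such that, almost surely,
\begin{equation}\label{eq:euler}
b_sU_1'(c_s)=yH_s\quad(t\le s\le T),\qquad b_TU_2'(X_T)=yH_T .
\end{equation}
In particular $y=zU_1'(\bar c(t,x,z))$. If $y>0$, then
\begin{equation}\label{eq:budget}
\E\Big[\int_t^TH_sc_s\,\dd s+H_TX_T\Big]=x .
\end{equation}
\end{lemma}

\begin{proof}
We treat terminal wealth as a last act of consumption. Let $m$ be Lebesgue measure on $[t,T]$ plus a unit mass at $T$, and put $\langle F,G\rangle=\E\int FG\,\dd m$. Set $(C_s,u_s)=(c_s,b_sU_1)$ for $s<T$ and $(C_T,u_T)=(X_T,b_TU_2)$, so that $J=\E\int u_s(C_s)\,\dd m$. Define
\[
Y_s=u_s'(C_s)\ge0,\qquad y=\langle Y,C\rangle/x .
\]
Since $u_s$ is concave and nonnegative, $Y_sC_s\le u_s(C_s)$, so $y$ is finite.

\medskip
\noindent\underline{Step 1.} We compare the observed plan with a rival. Let $h$ be bounded and progressive, and let $g$ be a bounded, deterministic probability density with respect to $m$. A fund that keeps the fraction $(\lambda+h)/\sigma$ in the stock has unit price $Z=\calE(h)/H$. The rival buys $x$ units of this fund and sells them according to $g$, which pays $xg(s)Z_s$. If $X+1/X+Z$ ever reaches $n$, the rival stops consuming and moves everything into the bond. Call its payoff $C^n$.

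Equation \eqref{eq:wealth} is linear in $(X,\alpha X,c)$, so we can mix the observed plan and the rival in these variables, with weights $1-\varepsilon$ and $\varepsilon$. The mixture has positive wealth, and it respects the caps for small $\varepsilon$. Indeed, before the rival stops, its stock holding and consumption are bounded, while $X\in[1/n,n]$ and so the observed controls stay a fixed distance below the caps. Afterwards the rival contributes only nonnegative wealth. Optimality therefore gives
\[
\E\int\frac{u_s\big((1-\varepsilon)C_s+\varepsilon C^n_s\big)-u_s(C_s)}{\varepsilon}\,\dd m\le0 .
\]
By concavity and nonnegativity, the integrand is at least $-u_s(C_s)$. Letting $\varepsilon\downarrow0$, Fatou's lemma gives $\langle Y,C^n\rangle\le\langle Y,C\rangle=xy$. Letting $n\to\infty$, it gives $\int g(s)\,\E[Y_sZ_s]\,\dd m\le y$. Since $g$ is arbitrary,
\begin{equation}\label{eq:test}
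\E\big[\calE_s(h)\,Y_s/H_s\big]\le y
\end{equation}
for $m$-almost every $s$, including $s=T$. Path continuity on $[t,T)$ and Fatou's lemma extend \eqref{eq:test} to every $s$.

\medskip
\noindent\underline{Step 2.} Let $\xi=\calE_s(h)$ be any positive $\calF_s$-measurable variable of mean one. As $k\to\infty$, $\calE_s(h\mathbf 1_{\{|h|\le k\}})\to\xi$ in probability, so \eqref{eq:test} and Fatou's lemma give $\E[\xi Y_s/H_s]\le y$. Since $\xi$ is arbitrary, $Y_s\le yH_s$ a.s.

By It\^o's formula, $H_sX_s+\int_t^sHc\,\dd u$ is a nonnegative local martingale, so $\langle H,C\rangle\le x$. Hence
\[
xy=\langle Y,C\rangle\le y\langle H,C\rangle\le xy .
\]
This proves \eqref{eq:budget} when $y>0$. As $C>0$, it also forces $Y=yH$ almost everywhere for $m\otimes\prob$, and \eqref{eq:euler} follows by path continuity.
\end{proof}

\subsection{The Inverse Problem: Identifiability}

\begin{theorem}[Identifiability]\label{thm:id}
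Suppose that one policy is optimal for two clients $(\beta,U_1,U_2)$ and $(\tilde\beta,\tilde U_1,\tilde U_2)$. Then $\beta-\tilde\beta$ is constant, and there are constants $\kappa>0$ and $\kappa_1,\kappa_2\in\R$ such that $\tilde U_i=\kappa U_i+\kappa_i$ on $(0,\infty)$ for $i=1,2$.
\end{theorem}

\begin{remark}
With $I=(0,1)$ and $M'=M$, this contains \cite[Theorem 1]{cwx}. Assumptions 1--3 there give continuity, $0<\bar\alpha<M$ and $\bar c<x$. Assumptions 4--5 place the values of $\bar c$ in the range of a continuous injection $\bar c_T:(0,\infty)\to[0,M]$. That range is open, so \eqref{eq:interior} holds.

In \cite{cwx} the policy is defined for $z\in[0,1]$ and is run from every initial level in $[0,1]$. Read literally, this forces $\dot\beta=0$, a case covered by $\beta\equiv1/2$. We require optimality only from feasible starts. This admits every continuous $\beta$ with values in $(0,1]$, after a small downward shift that leaves its increments unchanged.
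\end{remark}

\begin{proof}
\noindent\underline{Step 1.} We read off the utilities near the horizon. Fix $z\in I$, and write $\bar\alpha_T=\bar\alpha(T,\cdot,z)$ and $\bar c_T=\bar c(T,\cdot,z)$. Start from wealth $x$ at $t=T-\delta$, which is feasible for small $\delta$. Let $N=(W_T-W_t)/\sqrt\delta$, a standard normal variable. As $\delta\downarrow0$, the bounds \eqref{eq:interior}, the continuity of $\bar\alpha$ and It\^o's isometry applied to $\log X$ give
\[
X_T=x+\sigma x\bar\alpha_T(x)\sqrt\delta\,N+o_{\prob}(\sqrt\delta),\qquad H_T=1-\lambda\sqrt\delta\,N+o_{\prob}(\sqrt\delta).
\]
By \eqref{eq:euler}, $U_1'(c_T)=U_2'(X_T)=k_\delta H_T$ with $k_\delta$ deterministic. At order zero, this says that $k_\delta\to U_1'(\bar c_T(x))=U_2'(x)$. At order $\sqrt\delta$, it says that
\[
\big[\sigma x\bar\alpha_T(x)U_2''(x)+\lambda U_2'(x)\big]N=\frac{k_\delta-U_2'(x)}{\sqrt\delta}+o_{\prob}(1).
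\]
A normal variable of fixed positive variance cannot be within $o_{\prob}(1)$ of a deterministic number, so the bracket vanishes. Solving this linear differential equation gives
\begin{equation}\label{eq:utilities}
U_1'(\bar c_T(x))=U_2'(x)=k\exp\Big(-\frac\lambda\sigma\int_1^x\frac{\dd v}{v\,\bar\alpha_T(v)}\Big),\qquad x>0,
\end{equation}
where $k>0$ because $U_2$ is nondecreasing and nonconstant.

Since $0<\bar\alpha_T<M$, the right side decreases strictly to zero. As $U_1'$ is nonincreasing, $\bar c_T$ is strictly increasing. As $0<\bar c_T(x)<x$, its range is an interval $(0,c^*)$. On this interval $U_1'$ decreases strictly to zero, so it vanishes on $[c^*,\infty)$ if $c^*<\infty$. Thus the policy determines $U_1'$ and $U_2'$ on $(0,\infty)$ up to the common factor $k$. After rescaling the second client's utilities, we may assume that $\tilde U_i'=U_i'$.

\medskip
\noindent\underline{Step 2.} Suppose that $D=\beta-\tilde\beta$ is not constant. Let $t_0>0$ be the least time such that $D$ is constant on $[t_0,T]$, and now put $z=\beta_{t_0}$. From $(t_0,z)$ both clients have the discount path $\beta$, which stays in a compact subset of $I$. Hence there is $t_1<t_0$ such that both paths from $(t,z)$ stay in $I$ whenever $t\in[t_1,t_0]$.

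The function $D$ is not constant on $[t_1,t_0]$. After exchanging the clients if necessary, its minimum there is less than $D_{t_0}=D_T$. Let $t$ be a minimizer. The two discount paths from $(t,z)$ then satisfy
\[
b_s-\tilde b_s=D_s-D_t\ge0\quad(t\le s\le T),\qquad b_T>\tilde b_T .
\]
Give both clients the same wealth $x<c^*$. In Lemma~\ref{lem:euler} they have the same multiplier $y=zU_1'(\bar c(t,x,z))>0$, so
\[
0<U_1'(c_s)=\frac{yH_s}{b_s}\le\frac{yH_s}{\tilde b_s}=U_1'(\tilde c_s),\qquad
U_2'(X_T)=\frac{yH_T}{b_T}<\frac{yH_T}{\tilde b_T}=U_2'(\tilde X_T).
\]
By Step 1, each $U_i'$ is strictly decreasing where it is positive. Thus $c\ge\tilde c$ and $X_T>\tilde X_T$ almost surely. But by \eqref{eq:budget} both plans cost exactly $x$, a contradiction.
\end{proof}

Step 1 shows that, under a finite cap $M'$, the utility $U_1$ must be constant beyond $c^*\le M'$. This is why we read ``increasing'' in \cite{cwx} in the weak sense. It is also why we allow $M'=\infty$, which makes room for power utilities.

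\section{Discrete-time MDP with Entropy Regularization}

Consider a Markov decision process (MDP) with measurable state and action spaces $\calS$ and $\calA$, finite or infinite, a transition kernel $P$, and a reward $R:\calS\times\calA\to[0,1]$. Integrals over actions are taken against a nonzero finite measure $\dd a$, which is counting measure when $\calA$ is finite. The preference parameter is $\eta=(\theta,\rho)\in\R^d\times(0,1)$, where $\theta$ indexes a utility $U_\theta$ and $\rho$ is a discount factor. As in \cite{cwx}, the client's policy $\pi_\eta$ is given by the soft Bellman equations
\begin{equation}\label{eq:bellman}
Q_\eta=U_\theta\circ R+\rho PV_\eta,\qquad V_\eta(s)=\log\int e^{Q_\eta(s,a)}\,\dd a,\qquad \pi_\eta(a|s)=e^{Q_\eta(s,a)-V_\eta(s)} .
\end{equation}

Let $B$ be the Banach space of bounded measurable functions on $\calS\times\calA$ with the supremum norm. The calculations in \cite{cwx} differentiate $U_\theta$ twice under the integral sign and leave the regularity conditions implicit. We assume that $\theta\mapsto U_\theta\circ R\in B$ is $\mathcal C^1$. For a finite MDP, this holds whenever $U_\theta$ is $\mathcal C^1$ in $\theta$. In general, it holds whenever $U_\theta(v)$ and $\nabla_\theta U_\theta(v)$ are continuous in $(\theta,v)\in\R^d\times[0,1]$.

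\subsection{Maximum Likelihood Estimation}

Let $\bar\eta$ be the true parameter and $\bar\pi=\pi_{\bar\eta}$. Fix an initial distribution and any $\gamma\in(0,1)$. The log-likelihood is
\[
\calL(\eta)=\E_{\bar\pi}\Big[\sum_{t=0}^\infty\gamma^t\log\pi_\eta(a_t|s_t)\Big].
\]
We write $\nabla$ for the gradient in $\eta$. The first lemma only confirms that the first derivatives exist, which \cite{cwx} takes for granted.

\begin{lemma}\label{lem:smooth}
Equation \eqref{eq:bellman} has a unique bounded solution. The maps $\eta\mapsto Q_\eta,V_\eta,\pi_\eta$ are $\mathcal C^1$ in the supremum norm, and
\begin{equation}\label{eq:first}
\nabla V_\eta=\int\pi_\eta\nabla Q_\eta\,\dd a,\qquad\nabla\pi_\eta=\pi_\eta\,(\nabla Q_\eta-\nabla V_\eta).
\end{equation}
\end{lemma}

\begin{proof}
The map $\Lambda(Q)=\log\int e^Q\,\dd a$ is smooth on $B$. Its derivative $f\mapsto\int e^{Q-\Lambda(Q)}f\,\dd a$ is an average, so it has norm one. Hence $Q\mapsto U_\theta\circ R+\rho P\Lambda(Q)$ is a contraction, and it is jointly $\mathcal C^1$ in $(Q,\eta)$. Since $\|\rho P\Lambda'(Q)\|\le\rho<1$, the operator $\mathrm{Id}-\rho P\Lambda'(Q)$ is invertible. By the implicit function theorem, the unique fixed point is $\mathcal C^1$ in $\eta$. The chain rule gives the rest.
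\end{proof}

\begin{theorem}[Landscape analysis]\label{thm:landscape}
The gradient $\nabla\calL$ vanishes at $\bar\eta$ and is differentiable there, with
\begin{equation}\label{eq:hessian}
\nabla^2\calL(\bar\eta)=-\E_{\bar\pi}\Big[\sum_{t=0}^\infty\gamma^t\,\mathbb V_{a\sim\bar\pi(\cdot|s_t)}\big[\nabla Q_{\bar\eta}(s_t,a)\big]\Big],
\end{equation}
where $\mathbb V$ denotes the covariance matrix. In particular, $\nabla^2\calL(\bar\eta)$ is negative semi-definite.
\end{theorem}

The vanishing gradient is \cite[Proposition 7]{cwx}. The $\theta\theta$, $\rho\rho$ and $\theta\rho$ blocks of \eqref{eq:hessian} are the three formulas of \cite[Theorem 3]{cwx}.

\begin{proof}
The measure $\nu=\sum_{t\ge0}\gamma^t\,\prob_{\bar\pi}(s_t\in\cdot)$ is finite and does not depend on $\eta$. Since $\calL(\eta)=\iint\bar\pi\,(Q_\eta-V_\eta)\,\dd a\,\dd\nu$, the first identity in \eqref{eq:first} gives
\[
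\nabla\calL(\eta)=\iint(\bar\pi-\pi_\eta)\,\nabla Q_\eta\,\dd a\,\dd\nu ,
\]
which vanishes at $\bar\eta$. At $\eta=\bar\eta+h$, the first factor is $-\bar\pi\,(\nabla Q_{\bar\eta}-\nabla V_{\bar\eta})^\top h+o(|h|)$ and the second is $\nabla Q_{\bar\eta}+o(1)$, uniformly in $(s,a)$. Therefore
\[
\nabla\calL(\bar\eta+h)=-\Big(\iint\bar\pi\,\nabla Q_{\bar\eta}\,(\nabla Q_{\bar\eta}-\nabla V_{\bar\eta})^\top\dd a\,\dd\nu\Big)h+o(|h|).
\]
By \eqref{eq:first}, $\nabla V_{\bar\eta}$ is the mean of $\nabla Q_{\bar\eta}$ under $\bar\pi$. The inner integral is thus the covariance matrix in \eqref{eq:hessian}, which is positive semi-definite.
\end{proof}

The discussion in \cite{cwx} interprets this theorem as concavity of $\calL$ near $\bar\eta$. That interpretation is valid when $\calL$ is $\mathcal C^2$ and \eqref{eq:hessian} is nonsingular. We end with an example showing that it can fail otherwise.

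\begin{example}
Let $\calS=\calA=\{0,1\}$, $s_{t+1}=a_t$, $R(s,a)=s$ and $U_\theta(v)=\theta v$, with $\bar\theta>0$. Then $Q_\eta(s,a)=\theta s+\rho V_\eta(a)$, so $V_\eta(1)-V_\eta(0)=\theta$ and $\pi_\eta(1|s)/\pi_\eta(0|s)=e^{\rho\theta}$. By Gibbs' inequality, $\calL$ is maximal exactly on the hyperbola $\rho\theta=\bar\rho\bar\theta$. A concave function has a convex set of maximizers, so $\calL$ is not concave on any ball around $\bar\eta$.
\end{example}

\end{document}
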